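# Sharp Limits and an Optimal Acceptance Rule for Multiproposal Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiproposal Elliptical Slice Sampling (MESS) chooses among the valid points on an ellipse with a doubly stochastic matrix, obtained from a linear program that rewards long jumps. We determine what such a matrix can achieve, for general likelihoods and in any dimension. Every matrix inherits dimension-free convergence from the pCN algorithm, but none, even non-reversible or lifted, gains more than a factor of two over uniform selection. The linear program has a closed-form solution that is the same for every norm. For smooth sign-symmetric likelihoods, its spectral gap is $O(1/M)$ in the number of proposals $M$. We construct a different matrix that dominates uniform selection for every target and every observable. Finally, we find the trade-off between robustness and speed. A matrix that retains a fraction $W$ of the uniform spectral gap on all targets gains at most $2-W/4$ on a family of concentrated posteriors, and this bound is attained as $M\to\infty$.

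## 1 Introduction

Parallel hardware lets a Markov chain Monte Carlo algorithm evaluate many proposals in the time needed for one. The algorithm must then choose among them. With a single proposal, the Metropolis–Hastings rule is the best reversible choice (Peskun, 1973). With several proposals there is no such canonical rule (Tjelmeland, 2004), and a natural heuristic is to favor distant candidates.

Elliptical Slice Sampling (ESS; Murray et al., 2010) is a gradient-free, tuning-free method for targets

$$\pi(dx)\propto L(x)\,\gamma(dx),\qquad \gamma=\mathcal N(0,\Sigma).$$

It searches for the next state on an ellipse through the current state and a prior draw. Senn et al. (2026) introduced MESS, which tests $M$ points of the ellipse at a time and selects among the valid ones with a transition matrix. They choose this matrix to maximize the expected angular or Euclidean jump distance. They prove invariance, and they leave open both a proof of dimension-free mixing and a cheap way to compute the matrix. Their experiments show only small differences between matrices, so it is also unclear how much a better matrix could gain.

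In this article we answer these questions.

1. **Any matrix.** Its spectral gap lies between $2^{-M-1}$ and $2$ times that of uniform selection. The lower bound transfers dimension-free convergence from pCN to every version of MESS. The upper bound extends to the autocorrelation time of each observable, including for non-reversible and lifted chains.
2. **The distance-informed matrix.** The linear program is solved by moving halfway around the sorted list of valid points, whatever the norm. This rule loses at most a factor $M$, and for smooth sign-symmetric likelihoods its gap is $O(1/M)$. Adding processors then makes the chain arbitrarily slow.
3. **A matrix that never loses.** Jumping to a uniformly chosen point on the other side of the median dominates uniform selection on every target.
4. **Optimality.** On a family of concentrated posteriors, as $M\to\infty$, the distance-informed rule gains a factor $3/2$ and the new rule gains $7/4$. No rule based on the angles gains more than $7/4$ without losing on some other target.

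Section 2 recalls MESS and derives the representation behind all our proofs. Section 3 gives the first three results and Section 4 the fourth. Section 5 discusses earlier work, Section 6 treats the two inverse problems of Senn et al. (2026), and Section 7 concludes. The longer proofs are in the appendices.

## 2 Multiproposal Elliptical Slice Sampling

The state space is a separable Hilbert space, for instance $\mathbb R^n$, with its origin at the prior mean. The likelihood $L\ge0$ is lower semicontinuous, which makes the search terminate, and $0<\int L\,d\gamma<\infty$.

### 2.1 The updating procedure

**Algorithm 1** (MESS; Senn et al., 2026). Given the current state $x$:

1. Draw $\nu\sim\gamma$, $y\sim\mathcal U(0,L(x))$ and $\alpha\sim\mathcal U(0,2\pi]$. Define the ellipse $\xi(\theta)=x\cos(\theta-\alpha)+\nu\sin(\theta-\alpha)$, the slice $S=\{\theta:L(\xi(\theta))>y\}$ and the bracket $I=(0,2\pi]$.
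2. Draw a *round* of $M$ independent uniform angles from $I$. Those in $S$ are *valid*. If none is valid, cut $I$ at these angles, keep the piece containing $\alpha$, and repeat this step.
3. Let $m\ge1$ be the number of valid angles. Sort them together with $\alpha$ as $\psi_1<\dots<\psi_B$, where $B=m+1$. If $\alpha=\psi_r$, draw $s$ from row $r$ of a matrix $R$. Set $\alpha'=\psi_s$ and return $x'=\xi(\alpha')$.

**Definition 2.1 (Rule).** A *rule* assigns measurably to $(\xi,y,\psi_1,\dots,\psi_B)$ a doubly stochastic $B\times B$ matrix $R$ with zero diagonal. An *angle rule* depends only on $\psi_1,\dots,\psi_B$. The *uniform rule* has all off-diagonal entries equal to $1/m$.

We write $P$ for the Markov operator of a rule, and $U$ for that of the uniform rule with the same $M$. Inner products are in $L^2(\pi)$, and expectations refer to the stationary chain. The Dirichlet form and spectral gap are

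$$\mathcal E_P(f)=\langle f,f-Pf\rangle=\tfrac12\mathbb E\,(f(x')-f(x))^2,\qquad \operatorname{Gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\operatorname{Var}_\pi f}.$$

The norm $\|P\|$ on mean-zero functions controls convergence in $L^2(\pi)$, and $1-\|P\|\le\operatorname{Gap}(P)$. If $\rho_j$ is the lag-$j$ autocorrelation of $f$, its integrated autocorrelation time is

$$\tau_P(f)=\liminf_{\beta\uparrow1}\Big(1+2\sum_{j\ge1}\beta^j\rho_j\Big).$$

This is the usual quantity whenever $P$ is reversible or the $\rho_j$ are summable.

### 2.2 Structure of the updating procedure

Let $\omega=(\xi,y,I,m)$, where $I$ is the bracket of the last round. Let $\mu_\omega$ be the uniform distribution on $S\cap I$.

**Lemma 2.1 (Conditional independence).** *Given $\omega$, the angle $\alpha$ and the $m$ valid angles are independent with law $\mu_\omega$. For every rule, $\alpha'$ also has conditional law $\mu_\omega$.*

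*Proof.* Write $\xi(\theta)=a_1\cos\theta+a_2\sin\theta$. For fixed $\alpha$, the pair $(a_1,a_2)$ is a rotation of $(x,\nu)$, and rotations preserve $\gamma\otimes\gamma$. Hence $(a_1,a_2,y,\alpha)$ has law proportional to

$$\mathbf 1\{0<y<L(\xi(\alpha))\}\,\gamma(da_1)\,\gamma(da_2)\,dy\,d\alpha,$$

so $\alpha$ is uniform on $S$ given $(\xi,y)$.

Now fix the angles of the unsuccessful rounds and the last bracket $I$. The earlier brackets are the same for all $\alpha\in I$. The joint density of $\alpha$ and the angles of the last round is therefore constant on $(S\cap I)\times I^M$. Conditioning on which of these angles are valid gives the first claim.

Given the sorted angles, the rank of $\alpha$ is uniform. A doubly stochastic matrix keeps it uniform, which gives the second claim. ∎

Let $Q_\omega$ be the Markov operator on $L^2(\mu_\omega)$ for the move from $\alpha$ to $\alpha'$, averaged over the valid angles. For the uniform rule this move is an independent draw from $\mu_\omega$. Writing $f_\omega=f\circ\xi$, we obtain

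$$\langle f,Pf\rangle=\mathbb E\,\langle f_\omega,Q_\omega f_\omega\rangle_{\mu_\omega},\qquad \mathcal E_U(f)=\mathbb E\operatorname{Var}_{\mu_\omega}f_\omega. \tag{1}$$

The lemma also shows that transposing $R$ leaves $\mathcal E_P$ unchanged, and that symmetric matrices give a reversible chain.

We will often use the *quantile coordinate*, obtained by applying the distribution function of $\mu_\omega$ to the angles. It preserves their order and makes them uniform on $[0,1]$, however complicated the slice is.

## 3 Transition matrix

### 3.1 Arbitrary matrices

Non-reversible chains often carry an extra variable $v$, such as a direction of travel. A *lifted rule* is a chain on pairs $(x,v)$ whose stationary law has $x$-marginal $\pi$. It performs steps 1 and 2 from $x$ with fresh randomness. It then makes any move such that $(\omega,x',v')$ has the same law as $(\omega,x,v)$. An example is a doubly stochastic matrix on pairs (rank, direction).

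**Theorem 3.1 (Universal bounds).** *For every target, every $M$ and every rule,*

$$2^{-M-1}\operatorname{Gap}(U)\le1-\|P\|\le\operatorname{Gap}(P)\le2\operatorname{Gap}(U). \tag{2}$$

*For every rule or lifted rule, and every nonconstant $f\in L^2(\pi)$,*

$$\tau_P(f)+1\ge\tfrac12\big(\tau_U(f)+1\big). \tag{3}$$

*Proof.* We begin with the lower bound in (2). Fix $\omega$ and subtract from $f_\omega$ one of its medians. Let $F$ and $\tilde F$ be independent copies of $f_\omega(\alpha')$ given $(\omega,\alpha)$.

With conditional probability at least $2^{-m}$, all valid angles have $f_\omega\le0$. The zero diagonal then forces $\tilde F\le0$. The same holds with the opposite sign. Since

$$(F-\tilde F)^2\ge(F^2+\tilde F^2)\,\mathbf 1\{F\tilde F\le0\},$$

Lemma 2.1 gives

$$\tfrac12\mathbb E[(F-\tilde F)^2\mid\omega]\ge2^{-m}\,\mathbb E[F^2\mid\omega]\ge2^{-M}\operatorname{Var}_{\mu_\omega}f_\omega .$$

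As $x$ is a function of $(\omega,\alpha)$,

$$\|f\|^2-\|Pf\|^2=\mathbb E\operatorname{Var}(f(x')\mid x)\ge\mathbb E\operatorname{Var}(f(x')\mid\omega,\alpha)\ge2^{-M}\mathcal E_U(f).$$

The lower bound follows from $1-\|P\|\ge\frac12(1-\|P\|^2)$.

For the remaining claims, take square-integrable functions $h=h(x)$ and $u=u(x,v)$, and put $u'=u(x',v')$. Because $\mathbb E[u-u'\mid\omega]=0$,

$$\langle h,u-Pu\rangle=\mathbb E\big[(h-\mathbb E[h\mid\omega])(u-u')\big]\le\sqrt{2\,\mathcal E_U(h)\,\mathcal E_P(u)}. \tag{4}$$

Taking $u=h$ gives $\mathcal E_P\le2\mathcal E_U$, which completes (2).

Next, let $f$ have mean zero and variance one, and let $0<\beta<1$. Set

$$u=(1-\beta P)^{-1}f,\qquad h=\big(1-\beta+2\beta(1-U)\big)^{-1}f.$$

By (4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\langle h,f\rangle&=(1-\beta)\langle h,u\rangle+\beta\langle h,u-Pu\rangle\\&\le\big[(1-\beta)\|h\|^2+2\beta\mathcal E_U(h)\big]^{1/2}\big[(1-\beta)\|u\|^2+\beta\mathcal E_P(u)\big]^{1/2}\\&=\langle h,f\rangle^{1/2}\langle u,f\rangle^{1/2}.\end{aligned}$$

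With $\beta'=2\beta/(1+\beta)$, this says

$$\langle f,(1-\beta P)^{-1}f\rangle\ge\frac1{1+\beta}\,\langle f,(1-\beta'U)^{-1}f\rangle .$$

Letting $\beta\uparrow1$ proves (3). ∎

**Remark 3.1 (Sharpness).** Theorem 4.1 shows that the factor two cannot be improved uniformly in $M$.

The order $2^{-M}$ is also sharp. Take $L\equiv1$ on $\mathbb R$. The eigenvalues of $U$ on Hermite polynomials are the circle averages of $\cos^j\theta$, so $\operatorname{Gap}(U)=1/2$. Let the rule cyclically permute the points of each sign, unless one sign has exactly one point, in which case it is uniform. The sign of $x$ changes with probability at most $2^{1-M}$. Hence $\operatorname{Gap}(P)\le2^{3-M}\operatorname{Gap}(U)$.

**Remark 3.2 (Other samplers).** The proof of (3) uses only that $\omega$ is drawn afresh given $x$, and that the move preserves the conditional law given $\omega$. It therefore applies to any auxiliary-variable sampler, with $U$ the version that redraws $x$ given $\omega$. This includes the multiproposal schemes of Tjelmeland (2004) and Calderhead (2014), random-scan Gibbs sampling, and hit-and-run.

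Let $\mathrm{pCN}_\theta$ be the Metropolis chain that proposes $x\cos\theta+\nu\sin\theta$ (Cotter et al., 2013).

**Corollary 3.1 (Dimension-free convergence).** *For every rule,*

$$1-\|P\|\ge2^{-M-1}\operatorname{Gap}(U)\ge\frac{2^{-M-1}}{2\pi}\int_0^{2\pi}\operatorname{Gap}(\mathrm{pCN}_\theta)\,d\theta .$$

*In particular, $\operatorname{Gap}(U)\ge\inf L/(3\sup L)$ for all $M$.*

*Proof.* Given $(\xi,y)$, the first round succeeds with probability at least $p=|S|/2\pi$, and then $\mu_\omega$ is uniform on $S$. Let $\theta$ be an independent uniform angle. By (1),

$$\mathcal E_U(f)\ge\mathbb E\,[\,p\operatorname{Var}_S(f\circ\xi)]=\tfrac12\mathbb E\big[(f(\xi(\alpha+\theta))-f(x))^2\,\mathbf 1\{\alpha+\theta\in S\}\big].$$

Integrating out $y$ produces the Metropolis acceptance probability. The right side is thus the average over $\theta$ of the Dirichlet forms of $\mathrm{pCN}_\theta$.

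For the last claim, comparing Dirichlet forms and variances with the case $L\equiv1$ gives $\operatorname{Gap}(\mathrm{pCN}_\theta)\ge(1-|\cos\theta|)\inf L/\sup L$. The average of $1-|\cos\theta|$ is $1-2/\pi>1/3$. ∎

Suppose pCN has a dimension-free gap for a set of step sizes of positive measure; Hairer et al. (2014) give conditions for such gaps. Then every version of MESS converges at a dimension-free geometric rate for each fixed $M$. No continuity or reversibility of the rule is needed.

### 3.2 The distance-informed matrix

Senn et al. (2026) maximize $\sum_{r,s}d(r,s)R_{rs}$ over doubly stochastic matrices with zero diagonal. Here $d(r,s)$ is either the angular distance between $\psi_r$ and $\psi_s$, or the Euclidean distance between $\xi(\psi_r)$ and $\xi(\psi_s)$.

Let $C$ be the cyclic shift of the $B$ ranks and let $b=\lfloor B/2\rfloor$. Define the *half-turn rule* by

$$R^{\mathrm H}=\tfrac12\big(C^{b}+C^{-b}\big).$$

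**Theorem 3.2 (Solution of the linear program).** *The matrix $R^{\mathrm H}$ is optimal for the angular distance and for the distance induced by any norm on the state space. For the Euclidean norm, if $x$ and $\nu$ are linearly independent, the optimal matrices are exactly the convex combinations of $C^b$ and $C^{-b}$.*

The proof, in Appendix A, writes each distance as a weighted count of cuts of the ellipse. The half-turn moves the largest possible mass across every cut at once. Since $C^b$ and $C^{-b}$ are transposes, all Euclidean solutions have the same Dirichlet form.

**Theorem 3.3 (Mixing of the half-turn rule).** *Let $P_{\mathrm H}$ be the chain with rule $R^{\mathrm H}$.*

*(a) For every target, $1-\|P_{\mathrm H}\|\ge\operatorname{Gap}(U)/M$.*

*(b) If $L$ is constant, then $\operatorname{Gap}(P_{\mathrm H})\le\pi^2/(M+1)$.*

*(c) Suppose $L$ is positive and continuously differentiable, $L(-x)=L(x)$, and $0<\operatorname{Var}_\pi\log L<\infty$. Put*

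$$A=\frac{\mathbb E_\pi|\Sigma^{1/2}\nabla\log L|^2}{\operatorname{Var}_\pi\log L}.$$

*Then*

$$\operatorname{Gap}(P_{\mathrm H})\le\frac{5A}{M+1},\qquad \tau_{P_{\mathrm H}}(\log L)+1\ge\frac{2(M+1)}{5A}.$$

In the quantile coordinate the half-turn is a random rotation by roughly one half. For a sign-symmetric likelihood it sends $x$ to approximately $-x$, and the approximation improves as $M$ grows. The jumps are long, but the likelihood barely changes. Appendix B gives the proof.

The angular program can have further solutions. However its ties are broken as a function of the angles, Appendix B shows that its gap is at most $\pi/\sqrt{M+1}$ for constant $L$.

### 3.3 A matrix that never loses

**Definition 3.1 (Crossing and reflection rules).** Let $B=2b$ be even.

- The *crossing rule* $R^{\mathrm X}$ splits the sorted angles into a lower and an upper half. It moves to a uniformly chosen angle of the half that does not contain $\alpha$.
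- The *reflection rule* $R^{\mathrm R}$ moves from rank $r$ to rank $B+1-r$.

For odd $B$, both rules first discard one of the $m$ valid proposals uniformly at random.

For odd $B$, the entry $(r,s)$ is $1/m$ times a sum of symmetric terms over the discarded rank $j\ne r,s$. Both matrices are therefore symmetric and doubly stochastic for all $B$.

**Theorem 3.4 (Dominance).** *Let $P_{\mathrm X}$ be the chain with the crossing rule. For every target, every $M$ and every $f\in L^2(\pi)$,*

$$\mathcal E_{P_{\mathrm X}}(f)\ge\mathcal E_U(f).$$

*The inequality is strict if $M\ge3$ and $\mathcal E_U(f)>0$. Consequently $\operatorname{Gap}(P_{\mathrm X})\ge\operatorname{Gap}(U)$ and $\tau_{P_{\mathrm X}}(f)\le\tau_U(f)$.*

*Proof.* Fix $\omega$ and use the quantile coordinate. After discarding, there are $2b$ independent uniform points. If $b=1$, the move is an independent draw, as for the uniform rule.

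Let $b\ge2$. Consider the current point $t$ and one candidate $t'$, and let $Y_1<\dots<Y_{2b-2}$ be the other points. Both $t$ and $t'$ lie in the lower half exactly when both are below $Y_{b-1}$. Both lie in the upper half exactly when both are above $Y_b$. There are $2b-1$ candidates, so $Q_\omega$ has density

$$q(t,t')=\frac{2b-1}{b}\Big[1-\mathbb P(t,t'<Y_{b-1})-\mathbb P(t,t'>Y_b)\Big].$$

Let $F$ have mean zero and put $\Psi(t)=\int_0^tF$. Then

$$\langle F,Q_\omega F\rangle=-\frac{2b-1}{b}\,\mathbb E\big[\Psi(Y_{b-1})^2+\Psi(Y_b)^2\big]\le0 .$$

Equality forces $F=0$, since $Y_b$ has a positive density on $(0,1)$.

Now apply (1). Strictness follows because, when $M\ge3$, the event $m\ge3$ has positive probability given $(\xi,y,I)$. For reversible chains, an ordering of Dirichlet forms gives the reverse ordering of autocorrelation times (Tierney, 1998). ∎

This dominance cannot be seen from the matrices alone. Two symmetric matrices with zero diagonal have equal trace, so neither dominates the other unless they coincide. The improvement appears only after averaging over the proposals.

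## 4 Computational and statistical scaling

The half-turn, crossing and reflection rules use only ranks. Each draws a rank and selects the corresponding angle in $O(M)$ operations, with no distances and no linear program. They use the same likelihood evaluations as the uniform rule, so spectral gaps compare them fairly.

We compare them on a concentrated posterior. Let $\gamma$ be standard Gaussian on $\mathbb R^n$ with $n\ge4$, and let $\pi_\varepsilon$ be the target with

$$L(x)=\mathbf 1\{x_1^2+x_2^2+x_3^2<\varepsilon^2\}.$$

Three coordinates are observed accurately, and they force small steps on all the others. For fixed $M$, define the *gain* and the *worst case* of an angle rule by

$$G=\liminf_{\varepsilon\to0}\frac{\operatorname{Gap}(P)}{\operatorname{Gap}(U)}\ \text{ on }\pi_\varepsilon,\qquad W=\inf\frac{\operatorname{Gap}(P)}{\operatorname{Gap}(U)},$$

where the infimum is over all targets with $\operatorname{Gap}(U)>0$. Set

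$$c_M=\sum_{j=2}^{M+1}\frac1j,\qquad p_M(m)=\frac1{c_M}\Big(\frac1m-\frac1{M+1}\Big),\qquad a_M=\sum_{m=1}^Mp_M(m)\,\frac{2\lceil m/2\rceil-2}{2\lceil m/2\rceil+1}.$$

**Theorem 4.1 (Trade-off between gain and worst case).**

*(a) For every $M$, every angle rule satisfies $W\le1$ and*

$$G\le2-W/4 .$$

*(b) On $\pi_\varepsilon$, as $\varepsilon\to0$,*

$$\operatorname{Gap}(P)\sim\tfrac25\,(1+\kappa a_M)\,\varepsilon^2,$$

*where $\kappa=0,\frac12,\frac34,1$ for the uniform, half-turn, crossing and reflection rules respectively. Moreover, $1-3/c_M\le a_M<1$.*

*(c) For $\sigma\in[0,1]$, the rule $\sigma R^{\mathrm X}+(1-\sigma)R^{\mathrm R}$ has $W\ge\sigma$ and $G=1+(1-\sigma/4)a_M$. Hence every point of the line $G=2-W/4$, $0\le W\le1$, is attained as $M\to\infty$.*

| Rule | Worst case $W$ | $G$, $M=10$ | $G$, $M=50$ | $G$, $M=100$ | $G$, $M\to\infty$ |
|---|---|---|---|---|---|
| Uniform | $1$ | 1 | 1 | 1 | $1$ |
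| Half-turn | between $\frac1M$ and $\frac{2\pi^2}{M+1}$ | 1.09 | 1.19 | 1.23 | $3/2$ |
| Crossing | $1$ | 1.13 | 1.29 | 1.34 | $7/4$ |
| Reflection | tends to $0$ | 1.17 | 1.38 | 1.46 | $2$ |

*Table 1: Values given by Theorems 3.3, 3.4 and 4.1.*

The proof reduces both $G$ and $W$ to the behavior of the rule on a short arc. For $0<\lambda\le\pi$, define the *arc experiment* as follows. Let $S$ be a uniformly placed arc of length $\lambda$, draw $\alpha$ uniformly from $S$, and run steps 2 and 3.

Let $t$ and $t'$ be the positions of $\alpha$ and $\alpha'$ relative to the midpoint of $S$, in units of $\lambda$. By the proof of Lemma 2.1, both are uniform on $(-\frac12,\frac12)$. Put

$$g(\lambda)=6\,\mathbb E(t-t')^2,\qquad k(\lambda)=24\,\mathbb E(|t|-|t'|)^2 .$$

The function $g$ measures travel along the arc, and $k$ measures the change in distance from its midpoint. Since $(t-t')^2+(|t|-|t'|)^2\le2t^2+2t'^2$,

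$$g(\lambda)+k(\lambda)/4\le2. \tag{5}$$

The next two lemmas, proved in Appendices C and D, compute $g$ and relate $g$ and $k$ to spectral gaps.

**Lemma 4.1 (Short arcs).** *As $\lambda\to0$ in the arc experiment, the law of $m$ tends to $p_M$. For the four rules in Theorem 4.1(b), $g(\lambda)\to1+\kappa a_M$.*

We also need the one-dimensional target $\tilde\pi_\varepsilon$, with a standard Gaussian prior and $L(x)=\mathbf 1\{|x|<\varepsilon\}$. For both $\pi_\varepsilon$ and $\tilde\pi_\varepsilon$, the slice is a sublevel set of a quadratic form in $(\cos\theta,\sin\theta)$. It therefore consists of two antipodal arcs of a common random length $\lambda$, where we set $\lambda=\pi$ for the whole circle.

**Lemma 4.2 (Spectral gaps).** *Fix $M$ and an angle rule, and let $\varepsilon\to0$.*

*(i) On $\pi_\varepsilon$, $\operatorname{Gap}(P)=\frac16\mathbb E[\lambda^2g(\lambda)]+o(\varepsilon^2)$ and $\mathbb E\lambda^2\sim\frac{12}5\varepsilon^2$.*

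*(ii) On $\tilde\pi_\varepsilon$, $\operatorname{Gap}(U)\ge1-o(1)$ and $\operatorname{Gap}(P)\le\mathbb E\,k(\lambda)+o(1)$.*

Thus $g$ determines the gain, $k$ bounds the worst case, and (5) limits the two together. A general rule may behave differently on arcs of different lengths. Appendix E completes the proof by averaging over scales.

## 5 Related work

For $M=1$, Natarovskii et al. (2021) prove geometric convergence of ESS in finite dimension. Hasenpflug et al. (2025) prove reversibility and positivity on Hilbert spaces, using the conditional uniformity of the current angle within its bracket. Lemma 2.1 is a multiproposal form of that observation and of the invariance argument of Senn et al. (2026). Carigi et al. (2026) obtain rates for multiproposal and multiple-try pCN that are uniform in both the dimension and the number of proposals. By Theorem 3.3, the second kind of uniformity fails for distance-informed MESS.

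Pozza and Zanella (2024) bound the gain from $M$ proposals by a factor $M$ for reversible schemes. We instead fix the proposals and vary the selection. For reversible chains, the factor two in Theorem 3.1 parallels the comparison of the Barker and Metropolis rules (Peskun, 1973; Łatuszyński and Roberts, 2013). Inequality (4), which handles non-reversible and lifted chains, plays the role of a sector condition (see Komorowski et al., 2012). Gagnon and Maire (2024) bound how much lifting can hurt, whereas (3) bounds how much it can help.

The reflection rule is the ordered overrelaxation of Neal (1995), and Neal (2003) applies overrelaxation to slices. Half shifts were proposed for discrete Gibbs updates by Suwa (2022). Frigessi et al. (1992) and Neal (2024) study antithetic matrices that dominate a discrete Gibbs update by removing self-transitions. The crossing rule is antithetic in the same spirit, but here the uniform rule has no self-transitions to remove.

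It is classical that the longest Euclidean matching of points in convex position joins opposite points (see Marcotte and Suri, 1991). Theorem 3.2 is the version of this fact needed for the linear program. To our knowledge, no spectral bounds were previously known for MESS with a non-uniform matrix, and the trade-off in Theorem 4.1 is new.

## 6 Results for two inverse problems

### 6.1 Blind deconvolution

In this model, $-\log L$ is a quadratic function of the convolution $w\star c$ of a blur kernel and a signal. With zero-mean priors, $\log L$ is an even polynomial in $x=(w,c)$. Theorem 3.3(c) then applies with $A<\infty$.

Senn et al. (2026) regard this symmetry as favorable, since every ellipse contains $-x$. For the Euclidean rule it has a cost: the autocorrelation time of the log-likelihood grows at least linearly in $M$. The crossing rule is at least as efficient as uniform selection for every observable, including the indicator of a sign mode. Their own experiment uses a nonzero prior mean and the angular distance, so Theorem 3.3(c) does not cover that particular run.

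### 6.2 Toy model for solute transport

Here the unknown is an antisymmetric matrix $\mathbf A$, and the data $\mathbf y$ are noisy coordinates of $\Theta=(\mathbf A+\kappa_0\mathbf I)^{-1}\mathbf g$, with damping $\kappa_0>0$. Antisymmetry gives $\kappa_0|\Theta|^2=\langle\mathbf g,\Theta\rangle$, so $|\Theta|\le|\mathbf g|/\kappa_0$. With noise variance $\sigma_0^2$,

$$0\le-\log L\le\Phi_*:=\frac{(|\mathbf y|+|\mathbf g|/\kappa_0)^2}{2\sigma_0^2}$$

in every dimension. Corollary 3.1 and Theorems 3.3 and 3.4 give

$$1-\|P\|\ge\frac{e^{-\Phi_*}}{3\cdot2^{M+1}}\ \text{ for every rule},\qquad 1-\|P_{\mathrm H}\|\ge\frac{e^{-\Phi_*}}{3M},\qquad \operatorname{Gap}(P_{\mathrm X})\ge\frac{e^{-\Phi_*}}3 .$$

These constants are pessimistic, but they prove the dimension-robust mixing that Senn et al. (2026) observed numerically.

## 7 Concluding remarks

Every transition matrix preserves dimension-free convergence of MESS, and none gains more than a factor of two over uniform selection. Maximizing the jump distance yields a half-turn, which can lose a factor of order $M$. The crossing rule is equally cheap, never loses, and has a larger gain on short slices.

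Our optimality statement is asymptotic in $M$, and the best rule with $W=1$ at a given finite $M$ remains to be found. It is also open whether the half-turn gap can vanish as $M\to\infty$ for a fixed likelihood that is not sign-symmetric.

## References

Calderhead, B. (2014). A general construction for parallelizing Metropolis–Hastings algorithms. *PNAS* 111.

Carigi, G., Glatt-Holtz, N. E., Mondaini, C. F. and Senn, G. (2026). On the mixing properties of some preconditioned multiproposal Markov chain Monte Carlo algorithms. arXiv:2607.04466.

Cotter, S. L., Roberts, G. O., Stuart, A. M. and White, D. (2013). MCMC methods for functions. *Statistical Science* 28.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Frigessi, A., Hwang, C.-R. and Younes, L. (1992). Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields. *Ann. Appl. Probab.* 2.

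Gagnon, P. and Maire, F. (2024). Theoretical guarantees for lifted samplers. Preprint.

Hairer, M., Stuart, A. M. and Vollmer, S. J. (2014). Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24.

Hasenpflug, M., Telezhnikov, V. and Rudolf, D. (2025). Reversibility of elliptical slice sampling revisited. *Bernoulli* 31. arXiv:2301.02426.

Komorowski, T., Landim, C. and Olla, S. (2012). *Fluctuations in Markov Processes*. Springer.

Łatuszyński, K. and Roberts, G. O. (2013). CLTs and asymptotic variance of time-sampled Markov chains. *Methodol. Comput. Appl. Probab.* 15.

Marcotte, O. and Suri, S. (1991). Fast matching algorithms for points on a polygon. *SIAM J. Comput.* 20.

Murray, I., Adams, R. P. and MacKay, D. J. C. (2010). Elliptical slice sampling. *AISTATS*.

Natarovskii, V., Rudolf, D. and Sprungk, B. (2021). Geometric convergence of elliptical slice sampling. *ICML*.

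Neal, R. M. (1995). Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. arXiv:bayes-an/9506004.

Neal, R. M. (2003). Slice sampling. *Ann. Statist.* 31.

Neal, R. M. (2024). Modifying Gibbs sampling to avoid self transitions. Preprint.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60.

Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Senn, G., Glatt-Holtz, N., Carigi, G., Holbrook, A. and Tjelmeland, H. (2026). Multiproposal elliptical slice sampling. arXiv:2602.22358.

Suwa, H. (2022). Reducing rejection exponentially improves Markov chain Monte Carlo sampling. Preprint.

Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8.

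Tjelmeland, H. (2004). Using all Metropolis–Hastings proposals to estimate mean values. Technical report, NTNU.

## Appendix A: Proof of Theorem 3.2

Call a set of cyclically consecutive ranks an *interval*. We first show that there are weights $w_J\ge0$, indexed by intervals, such that

$$d(r,s)=\sum_Jw_J\,\mathbf 1\{\text{exactly one of }r,s\text{ lies in }J\}. \tag{A.1}$$

The angular distance is $\pi$ times the probability that a uniformly placed half-circle contains exactly one of the two angles. A half-circle selects an interval of ranks, so (A.1) holds in this case.

For a norm, we work in the span of $x$ and $\nu$. Every centrally symmetric planar convex body is a zonoid (Schneider, 2014, §3.5). Equivalently, every norm in dimension at most two has the form $\|v\|=\int|\langle v,u\rangle|\,\varrho(du)$ for a finite measure $\varrho$ on unit vectors. Also, $|\langle v-v',u\rangle|$ is the length of the set of levels $c$ for which the half-plane $\{\langle\cdot,u\rangle>c\}$ contains exactly one of $v,v'$. The set $\{\theta:\langle\xi(\theta),u\rangle>c\}$ is an arc, so (A.1) follows.

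A doubly stochastic matrix moves the same mass out of $J$ as into $J$, and this mass is at most $\min(|J|,B-|J|)$. The shifts $C^{\pm b}$ map every interval of size at most $b$ into its complement. They therefore attain the bound for all intervals simultaneously. Hence they and their convex combinations are optimal.

For the Euclidean norm, $\varrho$ is uniform. On a nondegenerate ellipse, every nonempty proper interval is cut off by an open set of half-planes, so its weight is positive. An optimal $R$ must then move all mass out of every interval of size $b$. Thus $R_{rs}=0$ unless $s\equiv r\pm b\pmod B$.

For even $B$ this gives $R=C^b$. For odd $B$, put $q_r=R_{r,r+b}$. The sum of column $s$ is $q_{s-b}+1-q_{s+b}$, so $q_{s-b}=q_{s+b}$. Since $2b\equiv-1\pmod B$, the sequence $q$ is constant. ∎

## Appendix B: Proof of Theorem 3.3

Regard the quantile coordinate as a point of $\mathbb R/\mathbb Z$. Seen from the current point, the $m$ valid points are independent and uniform. The $j$th successor therefore lies at a $\mathrm{Beta}(j,B-j)$ distance. The equal mixture of $\mathrm{Beta}(b,b+1)$ and $\mathrm{Beta}(b+1,b)$ is $\mathrm{Beta}(b,b)$. For either parity of $B$, the operator $Q_\omega$ is thus the rotation

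$$t\mapsto t+T,\qquad T\sim\mathrm{Beta}(b,b),\qquad \mathbb E(T-\tfrac12)^2=\frac1{4(2b+1)}\le\frac1{4(m+1)}. \tag{B.1}$$

**Part (a).** Since $\binom{2j}{j}4^{-j}\le(2j+1)^{-1/2}$, the maximum $K$ of the density of $T$ satisfies

$$K=(2b-1)\binom{2b-2}{b-1}4^{1-b}\le\sqrt{2b-1}\le\sqrt M .$$

For an integer $j\ne0$, the variable $jT \bmod 1$ also has density at most $K$. The modulus of its first Fourier coefficient is largest when the mass fills an interval of length $1/K$. Therefore

$$|\mathbb Ee^{2\pi ijT}|\le\frac K\pi\sin\frac\pi K\le1-\frac1{K^2}\le1-\frac1M,$$

where the second inequality follows from Euler's product for the sine.

These coefficients are the eigenvalues of $Q_\omega$ on mean-zero functions. By (1),

$$|\langle f,P_{\mathrm H}f\rangle|\le\|f\|^2-\mathcal E_U(f)/M.$$

Since $P_{\mathrm H}$ is self-adjoint, (a) follows.

**Part (b).** For constant $L$ we have $m=M$, and the rotation $\delta=\alpha'-\alpha$ is independent of $(x,\nu)$. Take as test function the second Hermite polynomial of a standardized coordinate. Its Rayleigh quotient is

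$$\mathbb E\sin^2\delta\le4\pi^2\,\mathbb E(T-\tfrac12)^2\le\frac{\pi^2}{M+1}.$$

Now consider any angle rule that solves the angular program. Its expected angular jump $\mathbb E\,d$ equals that of the half-turn. Since $\sin^2\delta\le\pi-d$, its gap is at most $2\pi\,\mathbb E|T-\frac12|\le\pi/\sqrt{M+1}$.

**Part (c).** Let $f=\log L$ and fix $(\xi,y)$. Put $p=|S|/2\pi$, and let $D$ be the average of $((f\circ\xi)')^2$ over $S$. Let $F$ be $f\circ\xi$ written in the quantile coordinate of the whole slice.

The function $\max(f\circ\xi,\log y)$ is Lipschitz on the circle. It equals $f\circ\xi$ on $S$ and is constant off $S$. Hence $F$ is absolutely continuous on $\mathbb R/\mathbb Z$, even across the gaps of the slice, and

$$\int_0^1F'^2=4\pi^2p^2D .$$

Because $L$ is even and $\xi(\theta+\pi)=-\xi(\theta)$, the function $F$ has period $1/2$.

Let $m_1\sim\mathrm{Bin}(M,p)$ be the number of valid angles in the first round. If $m_1\ge1$, then (B.1) and periodicity give

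$$\mathbb E\big[(f(x')-f(x))^2\mid\xi,y,m_1\big]\le\mathbb E(T-\tfrac12)^2\int_0^1F'^2\le\frac{\pi^2p^2D}{m_1+1}.$$

The final bound also holds for $m_1=0$, because the oscillation of $F$ is at most $\frac12\int|F'|$.

Now $\mathbb E[(m_1+1)^{-1}\mid\xi,y]\le((M+1)p)^{-1}$. Also $\mathbb ED=\mathbb E\langle\nabla f(x),\nu\rangle^2$, since $\alpha$ is uniform on $S$ and $\xi'(\alpha)=\nu$. Therefore

$$\mathcal E_{P_{\mathrm H}}(f)\le\frac{\pi^2}{2(M+1)}\,\mathbb E_\pi|\Sigma^{1/2}\nabla f|^2 .$$

This proves the bound on the gap. For a reversible chain, Jensen's inequality applied to the spectral measure gives $\tau_P(f)+1\ge2\operatorname{Var}_\pi f/\mathcal E_P(f)$, which proves the second bound. ∎

## Appendix C: Proof of Lemma 4.1

Generate the arc experiment by drawing $\alpha$ uniformly on the circle and $t$ independently. Let $I_0\supset I_1\supset\cdots$ be the brackets obtained by shrinking around $\alpha$ without ever stopping.

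As in Lemma 2.1, $\alpha$ is uniform on $I_i$ given $I_0,\dots,I_i$. The ratios $|I_{i+1}|/|I_i|$ are therefore independent size-biased spacings of $M$ uniform points. Their law is $\mathrm{Beta}(2,M)$, and their negative logarithm has mean $c_M$.

The arc contains the angle $0$ with probability $\lambda/2\pi$. Otherwise, round $i+1$ takes place exactly when $S\subset I_i$. Given $I_i$, this has probability $(1-p)_+$, where $p=\lambda/|I_i|$. The round then yields $\mathrm{Bin}(M,p)$ valid angles. Thus, for $1\le j\le M$,

$$\mathbb P(m=j)=\sum_{i\ge0}\mathbb E\,\varphi_j(\lambda/|I_i|)+O(\lambda),\qquad \varphi_j(p)=\binom Mjp^j(1-p)_+^{M-j+1}.$$

The walk $-\log|I_i|$ has positive, non-lattice increments. The function $u\mapsto\varphi_j(e^{-u})$ is continuous and decays exponentially, so it is directly Riemann integrable. The key renewal theorem (Feller, 1971, §XI.1) gives

$$\mathbb P(m=j)\to\frac1{c_M}\int_0^1\varphi_j(p)\,\frac{dp}p=\frac{M+1-j}{c_M\,j\,(M+1)}=p_M(j).$$

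If the arc avoids $0$, then $\mu_\omega$ is uniform on the whole arc. This settles the uniform rule.

For the other three rules, $B=2b+1$ gives the same operator $Q_\omega$ as $B=2b$, by (B.1) and Definition 3.1. So take $2b$ points, with $b=\lceil m/2\rceil$. Two uniform order statistics whose ranks differ by $\Delta$ have mean squared distance

$$\frac{\Delta(\Delta+1)}{(2b+1)(2b+2)}.$$

All three rules have $\mathbb E\Delta=b$. The variance of $\Delta$ is $0$ for the half-turn, $(b^2-1)/6$ for crossing, and $(b^2-1)/3$ for reflection. Substituting gives

$$6\,\mathbb E[(t-t')^2\mid\omega]=1+\kappa\,\frac{2b-2}{2b+1},$$

with $\kappa=\frac12,\frac34,1$ respectively. Averaging over $m$ completes the proof. ∎

## Appendix D: Proof of Lemma 4.2

Replacing $R$ by $(R+R^\top)/2$ changes none of $\mathcal E_P$, $g$ and $k$, so we assume $R$ is symmetric. Constants may depend on $M$.

Write $x=(w,z)$ and $\nu=(\eta,\zeta)$, where $w$ and $\eta$ are the observed coordinates. They lie in $\mathbb R^3$ for $\pi_\varepsilon$ and in $\mathbb R$ for $\tilde\pi_\varepsilon$. Let $\delta=\alpha'-\alpha$. We call the arc of the slice that contains $\alpha$ the *near* arc, and the other one the *far* arc.

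**Step 1: the arc length.** Every $\theta$ with $\alpha+\theta\in S$ satisfies $|\eta||\sin\theta|<2\varepsilon$. Hence

$$|\sin\delta|\le\lambda\le2\pi\varepsilon/|\eta|. \tag{D.1}$$

Put $w=\varepsilon u$. The density of $u$ converges uniformly to the uniform density on the unit ball. For fixed $(u,\eta)$ and small $\varepsilon$,

$$\lambda=\lambda_\varepsilon(u,\eta)=\arctan(\varepsilon r_+)-\arctan(\varepsilon r_-), \tag{D.2}$$

where $r_-<0<r_+$ solve $|u+r\eta|^2=1+\varepsilon^2r^2$.

This function of $\varepsilon$ is smooth near $0$ and vanishes at $0$. Its derivative there is $\Lambda=\ell/|\eta|>0$, where $\ell$ is the length of the chord of the unit ball through $u$ in direction $\eta$. In dimension three, with $u$ uniform, $\mathbb E\ell^2=4(1-\frac25)$ and $\mathbb E|\eta|^{-2}=1$. Dominated convergence and (D.1) give $\mathbb E\lambda^2\sim\frac{12}5\varepsilon^2$.

**Step 2: the far arc is rarely hit.** Fix $(w,\eta,\alpha)$ with $\lambda\le\pi/2$. A bracket that meets the far arc has length at least $\pi/2$. One uniform cut retains on average at most $3/4$ of a bracket. The expected number of rounds with so long a bracket is therefore at most $4\sum_{i\ge0}(3/4)^i=16$.

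Each such round hits the far arc with probability at most $2M\lambda/\pi$. So the far arc is hit with probability at most $11M\lambda$. This bound is trivial for $\lambda>\pi/2$.

Given $\lambda$, the near arc is uniformly placed and $\alpha$ is uniform on it. Unless the far arc is hit, the update coincides with the arc experiment. In dimension three, (D.1) and dominated convergence then give

$$\mathbb E\sin^2\delta=\tfrac16\mathbb E[\lambda^2g(\lambda)]+O(\mathbb E\lambda^3)=\tfrac16\mathbb E[\lambda^2g(\lambda)]+o(\varepsilon^2). \tag{D.3}$$

Let $V$ be the kernel on $w$ that draws $\eta$ and moves to a uniform point of the near arc. The uniform rule agrees with $V$ unless the far arc is hit or the near arc contains the angle $0$. By (D.1), the two kernels are $o(1)$ apart in total variation, uniformly in $w$.

**Step 3: the observed coordinates mix quickly.** We use a standard fact. If any two rows of a reversible kernel are within total variation distance $\vartheta$, then its norm on mean-zero functions is at most $\vartheta$.

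In dimension three, take $w,w'$ in the ball of radius $\varepsilon$ with $|w-w'|\ge\varepsilon/2$, and take $\theta\in[\varepsilon/8,\varepsilon/4]$. For small $\varepsilon$, the vector $\eta=(w'-w\cos\theta)/\sin\theta$ satisfies $1\le|\eta|\le17$. For this $\eta$ we have $\lambda\le2\pi\varepsilon$, and $\alpha+\theta$ lies on the near arc. Changing variables from $\eta$ to $w'$ shows that $V$ has density at least

$$c\int_{\varepsilon/8}^{\varepsilon/4}\frac{d\theta}{2\pi\varepsilon\sin^3\theta}\ge c'\varepsilon^{-3}$$

at $w'$.

Any two rows of $V$ share this lower bound on three quarters of the ball. By Step 2, the uniform rule on $w$ has a gap bounded away from zero. The $w$-chain is itself a MESS chain, so Theorem 3.1 applies to it. Its gap under our rule is therefore at least some $g_0>0$ for all small $\varepsilon$.

**Step 4: proof of (i).** We have $z'=z\cos\delta+\zeta\sin\delta$, and $(w,w',\delta)$ is independent of $(z,\zeta)$. Expanding in Hermite polynomials of $z$ shows that $\operatorname{Gap}(P)$ is the smaller of the gap of the $w$-chain and $\inf_{j\ge1}e_j$, where

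$$e_j=\inf_{\|h\|=1}\big(1-\mathbb E[h(w)h(w')\cos^j\delta]\big).$$

Replacing $h$ by $|h|$ shows that $e_j\ge e_2$ for $j\ge2$.

For $j=1,2$, let $\chi_j=1-\cos^j\delta$ and $s_j=\sup_w\mathbb E[\chi_j\mid w]$. By symmetry of the rule, the quadratic form $\mathbb E[\chi_jh(w)h(w')]$ has norm at most $s_j$. Let $h_0$ be the mean-zero part of $h$. The expression defining $e_j$ is at least

$$g_0\|h_0\|^2+\mathbb E\chi_j-4s_j\|h_0\|.$$

Minimizing over $\|h_0\|$, and testing with $h=1$, gives

$$\mathbb E\chi_j-4s_j^2/g_0\le e_j\le\mathbb E\chi_j .$$

By (D.1), $s_2=O(\varepsilon^2)$. Hence $e_2=\mathbb E\sin^2\delta+O(\varepsilon^4)$.

By (D.1) and Step 2, $s_1=O(\varepsilon)$. Suppose that $\lambda\le\pi/2$ and that the first round has exactly one valid angle, lying on the far arc. Then $\chi_1\ge1$. This event has probability

$$\mathbb E\Big[\mathbf 1\{\lambda\le\pi/2\}\,\frac{M\lambda}{2\pi}\Big(1-\frac\lambda\pi\Big)^{M-1}\Big]\ge c\varepsilon .$$

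So $e_1\ge c\varepsilon-O(\varepsilon^2)$. For small $\varepsilon$ we conclude that $\operatorname{Gap}(P)=e_2$, and (D.3) proves (i).

**Step 5: proof of (ii).** In dimension one, $|\eta|\ge\sqrt\varepsilon$ with probability $1-o(1)$. On this event, $\xi$ maps the near arc onto $(-\varepsilon,\varepsilon)$ with a speed that is constant up to a factor $1+O(\varepsilon)$. Every row of $V$, and hence of $U$, is therefore within $o(1)$ of the uniform law. This gives $\operatorname{Gap}(U)\ge1-o(1)$.

On the same event, the bounded function $f(w)=|w|/(2\varepsilon)$ equals $|t|+O(\varepsilon)$ along the near arc. Thus $\operatorname{Var}f\to1/48$, and Step 2 gives $\mathcal E_P(f)=\frac1{48}\mathbb E\,k(\lambda)+o(1)$. The Rayleigh quotient of $f$ proves (ii). ∎

## Appendix E: Proof of Theorem 4.1

**Part (a).** For a target without atoms, indicators of small sets show that $\operatorname{Gap}(P)\le1$. Lemma 4.2(ii) then gives $W\le1$.

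For a bounded measurable function $\phi$, define the average over scales

$$\mathcal A_N\phi=\frac1N\int_N^{2N}\phi(e^{-v})\,dv .$$

Fix $(u,\eta)$. By (D.2), as $\varepsilon\to0$,

$$\log\lambda_\varepsilon-\log\varepsilon\to\log\Lambda,\qquad \frac{d\log\lambda_\varepsilon}{d\log\varepsilon}\to1 .$$

A change of variables therefore gives

$$\mathcal A_N[\varepsilon\mapsto\phi(\lambda_\varepsilon)]-\mathcal A_N\phi\to0\qquad(N\to\infty). \tag{E.1}$$

By Lemmas 4.1 and 4.2(i), on $\pi_\varepsilon$,

$$\frac{\operatorname{Gap}(P)}{\operatorname{Gap}(U)}=\frac{\mathbb E[\Lambda^2g(\lambda_\varepsilon)]}{\mathbb E\Lambda^2}+o(1),$$

where $u$ is uniform on the unit ball. Apply $\mathcal A_N$ and use (E.1) with dominated convergence. This gives $G\le\liminf_N\mathcal A_Ng$.

By Lemma 4.2(ii) and the definition of $W$, on $\tilde\pi_\varepsilon$ we have $\mathbb E\,k(\lambda_\varepsilon)\ge W-o(1)$. The same argument gives $W\le\liminf_N\mathcal A_Nk$. Together with (5),

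$$G+W/4\le\liminf_N\mathcal A_N(g+k/4)\le2 .$$

**Part (b).** The asymptotic formula follows from Lemmas 4.1 and 4.2(i) by dominated convergence. Moreover,

$$0<1-a_M=\sum_{m=1}^M\frac{3\,p_M(m)}{2\lceil m/2\rceil+1}\le\frac3{c_M}\sum_{m\ge1}\frac1{m(m+1)}=\frac3{c_M}.$$

**Part (c).** Both $\mathcal E_P$ and $g$ are linear in $R$. Theorem 3.4 gives $\mathcal E_P\ge\sigma\mathcal E_U$, so $W\ge\sigma$. The formula in (b) holds with $\kappa=\frac34\sigma+1-\sigma=1-\sigma/4$.

Finally, $c_M\to\infty$, so $G\to2-\sigma/4$ as $M\to\infty$. Part (a) then forces $W\to\sigma$. ∎
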